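# Post-Selection Inference for Misspecified Cox Models with Interval-Censored Data: A Root-$n$ Barrier and Adaptive Confidence Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Cox model chosen by variable selection is in general misspecified, and the target of inference is then the coefficient vector of its best population fit. We study how accurately this target can be learned from interval-censored data. We assume bounded, non-collinear covariates, regular bounds on the inspection densities, and nondegenerate population fits. No model needs to be correct. Let the densities of the observed endpoints given the covariates have smoothness $s\in[0,1]$, and let $k^3\log(ep/k)/n$ be small. Simultaneously over all models with at most $k$ of $p$ covariates, the nonparametric maximum likelihood estimator has error of order $\{k\log(ep/k)/n\}^{1/2}+n^{-(1+s)/3}$, with an extra logarithm in the second term at $s=1/2$. No estimator improves on the first term, and for $s<1/2$ none improves on the second by more than a logarithmic factor. Uniform root-$n$ inference is therefore impossible for $s<1/2$, even if the full Cox model is correct, its parameters are known, and only one relevant covariate is omitted. Under the same assumptions we construct confidence sets that are valid after any selection rule. Their coverage needs no smoothness, and their diameters attain the above rate without knowledge of $s$.

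## 1 Introduction

When covariates are selected from the data, the reported model is rarely the true one. The literature on post-selection inference therefore attaches a target to each candidate model $M$: the coefficient vector $\beta^M$ of the best population fit within $M$ (Berk et al., 2013; Lee et al., 2016). This matters especially for the Cox model, because dropping a relevant covariate generally destroys proportional hazards.

Zhang, Li and Weng (2023) brought post-selection inference to failure times that are known only to lie between two inspections. They give confidence intervals that are valid conditionally on the model chosen by the lasso. In their theory the dimension is fixed, the full model is correct, and all true coefficients are of order $n^{-1/2}$. Every submodel is then nearly correct, and they prove that $\beta^M$ is linear in the true coefficients up to $o(n^{-1/2})$. They name growing dimension as an open problem. Their analysis of $\beta^M$ also raises a more basic question. If the selected model is wrong by a fixed amount, how well can $\beta^M$ be estimated at all?

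The answer differs from the one for linear regression or right-censored data. In a wrong model, monotonicity of the baseline can be a binding constraint in the population. The best-fitting baseline is then constant over some stretches of time. As a function of the data distribution, $\beta^M$ can have a kink wherever such a stretch is about to appear, and there can be many of these places.

We obtain three results. They allow a general inspection scheme and $p$ much larger than $n$. They require the boundedness and nondegeneracy in Conditions 1–3, and a model size $k$ with $k^3\log(ep/k)\le cn$.

First, the unrestricted nonparametric maximum likelihood estimator (NPMLE) estimates all the targets at the rate
$$\{k\log(ep/k)/n\}^{1/2}+n^{-(1+s)/3},$$
where $s$ is the smoothness in Condition 4. The second term gains a factor $\log n$ at $s=1/2$ (Theorem 2).

Second, there are confidence sets with finite-sample simultaneous coverage, hence coverage after any selection rule. Their diameters attain this rate for every $s$ at once (Theorem 3).

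Third, both terms are necessary, the second up to a logarithm. For $s<1/2$, no estimator has worst-case error of smaller order than $(n\log n)^{-(1+s)/3}$, even for a one-covariate submodel of a known Cox model (Theorem 4).

Section 2 reviews earlier work, Section 3 describes the method, and Section 4 states the results. Section 5 discusses what remains open. The proofs are in the appendix.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the norm of $L_2[0,1]$, and $a^{\otimes2}=aa^\top$. The empirical measure is $\mathbb P_n$. Monotone functions and step functions are right-continuous, and step functions have finitely many jumps, all in $(0,1)$. To *clip* a value to an interval is to replace it by the nearest point of the interval.

## 2 Review of Inference under Misspecification

### 2.1 Review of inference for selected models

Berk et al. (2013) obtain validity after arbitrary selection from simultaneous coverage. Bachoc, Preinerstorfer and Steinberger (2020) extend this approach to other misspecified parametric models. Kuchibhotla et al. (2020) treat linear regression in growing dimension by inverting approximate estimating equations, an idea that we also use. Under right censoring, the target of a misspecified Cox model is estimable at rate $n^{-1/2}$ (Lin and Wei, 1989).

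Takatsu and Kuchibhotla (2025) give honest confidence sets for general M-estimation by sample splitting. Their diameter bounds concern the whole minimizer. Here that includes a baseline whose rate is only $n^{-1/3}$.

### 2.2 Review of interval censoring and monotone projections

The root-$n$ theory of Huang (1996) and Zeng, Mao and Lin (2016) assumes a correct model and relies on a smooth least favorable direction. Pak et al. (2024) study variable selection in a correct high-dimensional model.

Misspecified monotone estimation has been studied for the Grenander estimator. Patilea (2001) obtains its global rate. Jankowski (2014) is closest to our upper bound. She finds root-$n$ limits for its linear functionals at a fixed distribution, assuming finitely many flat parts and an integrand with integrable derivative on the curved part. Her proofs use the explicit least concave majorant. With several inspections the Cox likelihood couples different time points, and no such formula is available.

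Our lower bound uses priors with matching moments, the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011) for $L_1$ norms. Honest adaptation under a shape constraint by inverting a family of tests appears in Dümbgen (2003).

## 3 Methodology

### 3.1 Set-up

We observe $n$ independent copies of $O=(L,R,X)$ with law $P$. Here $X\in\mathbb R^p$, and $(L,R]$ is the interval between successive inspections that contains the failure time $T$. Time is shifted and scaled so that inspections fall in $[0,1]$. Left censoring is coded as $L=-\infty$ and right censoring as $R=\infty$. At least one endpoint is finite. For *current status* data, exactly one is.

Let $\mathcal M$ be the collection of nonempty subsets of $\{1,\dots,p\}$ with at most $k$ elements, where $k\le p$. Put
$$\kappa=k\log(ep/k),$$
so that $\kappa\ge k$ and $\mathcal M$ has at most $e^\kappa$ members.

Let $G(z)=1-\exp(-e^z)$, and let $H=\log\Lambda$ be the log baseline cumulative hazard, with $H(\pm\infty)=\pm\infty$. In model $M$, the log likelihood of one subject at $\theta=(\beta,H)$ is $\ell_\theta=\ell(z_\theta)$, where
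$$\ell(z)=\log\{G(z_2)-G(z_1)\},\qquad z_\theta=\big(H(L)+\beta^\top X_M,\ H(R)+\beta^\top X_M\big).$$
The target $(\beta^M,H^M)$ maximizes $P\ell_\theta$ over all $\beta$ and all bounded nondecreasing $H$.

A *candidate* is a pair $\theta=(\beta,H)$ with positive likelihood, in which $H$ is a nondecreasing step function with values in $[-\infty,\infty]$. The NPMLE $\hat\theta^M=(\hat\beta^M,\hat H^M)$ maximizes $\mathbb P_n\ell_\theta$ over all candidates.

### 3.2 Score statistics

For a direction $v=(b,g)$, put
$$v(O)=\big(g(L)+b^\top X_M,\ g(R)+b^\top X_M\big),\qquad \nabla\ell_\theta=\nabla\ell(z_\theta),\qquad \dot\ell_\theta[v]=\nabla\ell_\theta^\top v(O).$$
A coordinate belonging to an infinite endpoint is set to zero in $v(O)$ and in differences $z_\theta-z_{\theta'}$. The gradient is extended by continuity, so $\partial_i\ell=0$ when $z_i$ is infinite.

Let $\mathcal S_N$ be the set of step functions bounded by one with at most $N$ jumps, and let $\mathcal V_N=\{(b,g):|b|\le1,\ g\in\mathcal S_N\}$. Call $(b,g)$ *feasible* at a candidate $(\beta,H)$ if $g$ jumps downward only at jumps of $H$. Define
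$$\Gamma_N(\theta)=\sup\{\mathbb P_n\dot\ell_\theta[v]:v\in\mathcal V_N\text{ is feasible at }\theta\}.$$
These statistics measure how far $\theta$ is from satisfying the first-order conditions. They all vanish at the NPMLE.

### 3.3 Confidence sets

Fix $\alpha\in(0,1)$, and put
$$y=\kappa+\log(2/\alpha),\qquad \varepsilon=(y/n)^{1/2},\qquad \varepsilon_N=\{(N+y)/n\}^{1/2},\qquad \bar N=4(y+n^{1/3}).\tag{1}$$
For a probability measure $Q$, define the scale
$$\sigma(Q,\theta)=\sup_{|b|\le1}\{Q\dot\ell_\theta[(b,0)]^2\}^{1/2}+\{Q(|\partial_1\ell_\theta|+|\partial_2\ell_\theta|)^2\}^{1/2}.$$
With independent uniform random signs $e_i$, define the Rademacher average
$$\mathcal R_N(\theta)=E_e\sup_{v\in\mathcal V_N}\frac1n\sum_{i=1}^ne_i\dot\ell_\theta[v](O_i).$$
The critical values are
$$q_N=3\mathcal R_N(\hat\theta^M)+2\sigma(\mathbb P_n,\hat\theta^M)\varepsilon_N.$$

The confidence set $\mathcal C^M$ consists of all $\beta$ for which some candidate $\theta=(\beta,H)$ satisfies
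$$\Gamma_N(\theta)\le q_N\quad(1\le N\le\bar N),\tag{2}$$
$$|\beta-\hat\beta^M|\le\tfrac12k^{-1/2},\qquad \mathbb P_n|\nabla\ell_\theta-\nabla\ell_{\hat\theta^M}|^2\le\varepsilon.\tag{3}$$
If the NPMLE does not exist, $\mathcal C^M$ is the whole space. Requirement (3) only removes remote candidates, and the accuracy comes from (2). The construction uses none of the constants in the conditions below.

## 4 Theoretical Results

### 4.1 Idea of proof

The baseline error is typically of order $n^{-1/3}$, so we must show that most of it cancels in the score for $\beta$. Under misspecification we have no smooth least favorable direction to rely on. We instead introduce an auxiliary baseline.

Given an approximate maximizer $(\beta_1,H_1)$, consider the population score at one endpoint, with the value at the other endpoint frozen at $H_1$. This defines a separable isotonic problem. Let $H_2$ be its solution. A comparison of two isotonic fits, in the spirit of Marshall's (1970) lemma, shows that a weighted version of $H_1-H_2$ has integral $O(\varepsilon_N)$ against every function in $\mathcal S_N$. The coupling between time points, and between $H$ and $\beta$, involves only integrals of $H_1-H_2$. Hence $(\beta_1,H_2)$ solves the original population problem up to a uniformly small error, and strong concavity finishes the argument.

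For the lower bound, an omitted covariate creates $N$ short stretches on which the marginal failure probability is nearly flat. A stretch affects $\beta^M$ only when its slope is negative. The target therefore behaves like a signed sum of positive parts of $N$ unknown slopes.

### 4.2 Results for estimation and confidence sets

Fix $B\ge1$. For $0<s\le1$, let
$$\|g\|_{(s)}=\max\Big[\sup|g|,\ \sup_{t_0<\dots<t_m}\Big\{\sum_i|g(t_i)-g(t_{i-1})|^{1/s}\Big\}^s\Big],$$
and let $\|g\|_{(0)}=\sup|g|$. This norm is finite for Hölder functions of order $s$. It is also finite for all functions of bounded variation, so jumps are allowed even when $s=1$.

**Condition 1.** Each coordinate of $X$ is bounded by $B$. For every $b$ with at most $k$ nonzero entries, $E(b^\top X)^2\le B|b|^2$ and $E\operatorname{var}(b^\top X\mid L,R)\ge|b|^2/B$.

**Condition 2.** Given $X=x$, the finite endpoints have subdensities $f_1(r\mid x)$, $f_2(l,r\mid x)$ and $f_3(l\mid x)$ for left-, interval- and right-censored subjects. All three are bounded by $B$, and for every $t\in[0,1]$,
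$$E\Big[f_1(t\mid X)+f_3(t\mid X)+\int\{f_2(t,r\mid X)+f_2(r,t\mid X)\}\,dr\Big]\ge1/B.$$

**Condition 3.** For every $M\in\mathcal M$ the target exists, $|\beta^{M\top}X_M|\le B$ almost surely, and $|H^M|\le B$. Almost surely, when both endpoints are finite,
$$R-L\ge2/B,\qquad H^M(R-1/B)-H^M(L+1/B)\ge1/B.\tag{4}$$

**Condition 4.** As functions of any one time argument, with the other arguments fixed, $f_1$, $f_2$ and $f_3$ have $\|\cdot\|_{(s)}$ norm at most $B$.

Let $\mathcal P_s(B)$ be the class of laws satisfying Conditions 1–4. Condition 4 is automatic for $s=0$, so $\mathcal P_0(B)$ involves no smoothness and contains every $\mathcal P_s(B)$.

Neither proportional hazards nor independent censoring is assumed. Condition 3 restricts the best fit: it must be bounded and must give non-negligible probability to every observable interval. It allows $H^M$ to have jumps and infinitely many flat parts, and (4) is void for current status data. The next lemma shows that, for fixed $k$, Condition 3 holds on a fixed neighborhood of the null model, around which Zhang et al. (2023) take shrinking alternatives.

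**Lemma 1.** *Suppose Conditions 1 and 2 hold, the inspections are independent of $T$ given $X$, and $P(T\le t\mid X)=G\{H_0(t)+\beta_0^\top X\}$, where $|H_0|\le B$ and $H_0$ satisfies (4). There is $c=c(B)>0$ such that, if $|\beta_0^\top X|\le ck^{-1/2}$ almost surely, Condition 3 holds with $4B$ in place of $B$.*

Put $r_n(s)=n^{-(1+s)/3}$ for $s\ne1/2$, and $r_n(1/2)=n^{-1/2}\log n$.

**Theorem 2.** *There are positive constants $c=c(B)$ and $C=C(B,s)$ with the following property. Let $P\in\mathcal P_s(B)$, $x>0$ and $k^2(\kappa+x)\le cn$. With probability at least $1-e^{-x}$, the NPMLE exists in every $M\in\mathcal M$, and every version of it satisfies*
$$\max_{M\in\mathcal M}|\hat\beta^M-\beta^M|\le C\Big[\Big(\frac{\kappa+x}{n}\Big)^{1/2}+r_n(s)\Big].$$

**Theorem 3.** *There are positive constants $c=c(B)$ and $C=C(B,s)$ with the following property. Let $P\in\mathcal P_s(B)$ for some $s\in[0,1]$, and let $k^2\{\kappa+\log(2/\alpha)\}\le cn$. For each $M\in\mathcal M$, with probability at least $1-\alpha e^{-\kappa}$,*
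$$\beta^M\in\mathcal C^M\quad\text{and}\quad\operatorname{diam}\mathcal C^M\le C\Big[\Big\{\frac{\kappa+\log(2/\alpha)}{n}\Big\}^{1/2}+r_n(s)\Big].\tag{5}$$
*Hence (5) holds for all $M\in\mathcal M$ simultaneously with probability at least $1-\alpha$.*

Taking $s=0$ shows that coverage needs only Conditions 1–3. For any rule $\hat M$ with values in $\mathcal M$, we get $P(\beta^{\hat M}\in\mathcal C^{\hat M})\ge1-\alpha$. This includes a lasso tuned by AIC, which Zhang et al. (2023) use in their application without theory.

Conditional coverage follows as well:
$$P(\beta^M\notin\mathcal C^M\mid\hat M=M)\le\alpha e^{-\kappa}/P(\hat M=M).$$
Thus the conditional error is at most $\alpha$ for every model selected with probability at least $e^{-\kappa}$.

### 4.3 Lower bounds

**Theorem 4.** *There is a numerical constant $B_0$ such that the following hold for $B\ge B_0$ and $p\ge2$, with some $c>0$. The infima are over all estimators.*

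*(a) Let $0\le s<1/2$. Let $\mathcal Q_s$ consist of the current status laws in $\mathcal P_s(B)$ under which the inspection time is independent of $T$ given $X$ and $P(T\le t\mid X)=G(t-1+2X_2)$ for $t\in[0,1]$. Then*
$$\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{P\in\mathcal Q_s}P\Big\{|\tilde\beta-\beta^{\{1\}}|\ge c\,(n\log n)^{-(1+s)/3}\Big\}\ge\frac12.$$

*(b) Let $0\le s\le1$ and $k^2\kappa\le n$. Then*
$$\inf_{(\tilde\beta^M)}\ \sup_{P\in\mathcal P_s(B)}P\Big\{\max_{M\in\mathcal M}|\tilde\beta^M-\beta^M|\ge c\,(\kappa/n)^{1/2}\Big\}\ge\frac14.$$

In part (a), the law of $T$ given $X$ is known and the omitted covariate is observed. The only unknown is the joint law of the covariates and the inspection time.

Under the growth condition of Theorem 2, the minimax rate is therefore exactly $(\kappa/n)^{1/2}$ for $s>1/2$. For $s\le1/2$ it is $(\kappa/n)^{1/2}+n^{-(1+s)/3}$, up to a logarithmic factor in the second term. Any point of a confidence set is an estimator, so for $\alpha<1/4$ the same lower bounds apply to the diameter in any simultaneous statement of the form (5).

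## 5 Discussion

Interval censoring can make a selected submodel harder to estimate than the full model, by a power of $n$. Over the classes considered here the threshold is $s=1/2$. One need not know on which side of it the data lie, since the sets $\mathcal C^M$ are valid on both sides and adapt their size.

Several questions remain. For $s<1/2$ our upper and lower bounds differ by the factor $(\log n)^{(1+s)/3}$. We do not settle whether the root-$n$ rate is attainable at $s=1/2$. We do not claim that the growth condition on $k$ is sharp, and (4) excludes arbitrarily close inspections. Finally, the sets are conservative, and computing them requires a projection over $H$ for which we give no efficient algorithm.

## 6 Appendix

### 6.1 The order of the proofs

Section 6.2 collects analytic and probabilistic facts. Section 6.3 localizes the candidates, and Section 6.4 proves the main deterministic bound. Theorems 2 and 3 follow in Section 6.5, Lemma 1 in Section 6.6, and Theorem 4 in Section 6.7.

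Through Section 6.5 we fix $M$, and write $X$ for $X_M$ and $\theta^*=(\beta^*,H^*)$ for the target. We let $y\ge k$ be arbitrary and define $\varepsilon$, $\varepsilon_N$ and $\bar N$ as in (1). We assume that $k\varepsilon$ is below a small constant depending on $B$. The positive constants $c$ and $C$ depend only on $B$, and also on $s$ where Condition 4 is used.

Put $B_1=2B+1$. Let $\Theta$ be the set of $(\beta,H)$ such that:

- $|\beta-\beta^*|\le k^{-1/2}$, which implies $|(\beta-\beta^*)^\top X|\le B$;
- $H$ is nondecreasing and $|H|\le B_1$;
- $H(r)-H(l)\ge1/(2B)$ for all pairs $(l,r)$ satisfying (4).

For $\theta\in\Theta$, the finite coordinates of $z_\theta$ lie almost surely in a compact convex subset of the domain of $\ell$. This set depends only on $B$ and the censoring type.

### 6.2 Preliminary results

Let $D=G(z_2)-G(z_1)$ and $\bar a=\{G'(z_2)-G'(z_1)\}/D$. Differentiation gives
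$$-\nabla^2\ell=\operatorname{diag}(m_1,m_2)+m_{12}\{(1,-1)^\top\}^{\otimes2},\tag{6}$$
where
$$m_1=\frac{G'(z_1)(1-e^{z_1}-\bar a)}{D},\qquad m_2=\frac{G'(z_2)(\bar a-1+e^{z_2})}{D},\qquad m_{12}=\frac{G'(z_1)G'(z_2)}{D^2}\ge0.$$
The number $\bar a$ is an average of $(\log G')'(z)=1-e^z$ over $(z_1,z_2)$. Hence $m_i>0$ for each finite coordinate. In particular $\ell$ is strictly concave, as is well known (Pratt, 1981).

For $v=(b,h)$ put $\|v\|^2=|b|^2+\|h\|_2^2$. Conditioning on $(L,R)$ gives $P|v(O)|^2\ge|b|^2/B$. Condition 2 gives $\|h\|_2^2/B\le2P|v(O)|^2+4B|b|^2$. Thus
$$P|v(O)|^2\ge c\|v\|^2.\tag{7}$$
It follows that the target is unique. It satisfies
$$P\dot\ell_{\theta^*}[\theta-\theta^*]\le0\quad\text{for every }\theta=(\beta,H)\text{ with }H\text{ bounded and nondecreasing}.\tag{8}$$

Call $t$ a *point of increase* of $H$ if $H(t+\delta)>H(t-\delta)$ for all small $\delta>0$. We use the following fact.

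**(F)** *Let $H$ be bounded and nondecreasing, and let $\psi$ be integrable. Suppose $\int(H'-H)\psi\le0$ for all bounded nondecreasing $H'$. Then $\int g\psi\le0$ for every step function $g$ that jumps downward only at points of increase of $H$.*

This is clear for constants and for $g=I_{[t,1]}$. If $t$ is a point of increase, let $H_\delta$ be $H$ clipped to $[H(t-\delta),H(t+\delta)]$. Then $H-H_\delta$ is nondecreasing, so $\int H_\delta\psi\ge0$. Rescaling $H_\delta$ to have range $[0,1]$ and letting $\delta\to0$ gives the claim for $-I_{[t,1]}$. The general case follows by taking positive combinations.

We also use three standard inequalities. For a class $\mathcal F$, let $\mathcal R(\mathcal F)=E_e\sup_fn^{-1}\sum_ie_if(O_i)$.

**(T1)** If $|f|\le b_0$ and $\operatorname{var}f\le\sigma^2$ on $\mathcal F$, then with probability at least $1-2e^{-t}$,
$$\sup_f(\mathbb P_n-P)f\le3\mathcal R(\mathcal F)+\sigma(2t/n)^{1/2}+20b_0t/n.$$
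The same holds with $E\mathcal R(\mathcal F)$ in place of $\mathcal R(\mathcal F)$ (Bartlett, Bousquet and Mendelson, 2005, Theorem 2.1, with their $\alpha=1/5$).

**(T2)** Let $F$ be an envelope and $d\ge1$. If, for every probability measure $Q$ and $0<\delta<1$, the $L_2(Q)$ entropy at radius $\delta(QF^2)^{1/2}$ is at most $C\{d\log(e/\delta)+1/\delta\}$, then $\mathcal R(\mathcal F)\le C(d\,\mathbb P_nF^2/n)^{1/2}$. This is Dudley's bound (van der Vaart and Wellner, 1996, Corollary 2.2.8).

**(T3)** If $|f|\le C$ and $Pf^2\le Cr^2$ on $\mathcal F$, the $L_2(P)$ bracketing entropy is at most $C/\delta$, and $n^{-1/3}\le r\le1$, then $E\mathcal R(\mathcal F)\le C(r/n)^{1/2}$ (ibid., Lemma 3.4.2).

Let $\mathcal H$ be the set of differences of two nondecreasing functions bounded by $B_1$. Let $E_\delta$ be the event that a finite endpoint of $O$ lies within $\delta$ of $0$ or $1$.

**Lemma 5.** *There is an event $\Omega$ of probability at least $1-e^{-y}/2$ on which:*

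*(a) $|(\mathbb P_n-P)\dot\ell_\theta[v]|\le C\varepsilon_N$ for all $\theta\in\Theta$, $N\ge1$ and $v\in\mathcal V_N$;*

*(b) $\big|(\mathbb P_n-P)|v(O)|^2\big|\le C\varepsilon$ for all $v=(b,h)$ with $|b|\le k^{-1/2}$ and $h\in\mathcal H$;*

*(c) $|(\mathbb P_n-P)\dot\ell_{\theta^*}[(0,h)]|\le C\varepsilon^{9/8}$ for all $h\in\mathcal H$ with $\|h\|_2\le\varepsilon^{1/4}$;*

*(d) $\mathbb P_n[\{1+(b^\top X)^2\}I(E_\delta)]\le C\delta$ for all $|b|\le1$ and $\delta\ge\varepsilon$;*

*(e) $|\sigma(\mathbb P_n,\theta^*)-\sigma(P,\theta^*)|\le C(k\varepsilon)^{1/2}$.*

**Proof.** Bounded monotone functions have bracketing entropy at most $C/\delta$ in every $L_2(Q)$ (ibid., Theorem 2.7.5). Since $\nabla\ell$ is Lipschitz on the compact sets above, the class $\{\nabla\ell_\theta:\theta\in\Theta\}$ meets the entropy condition of (T2) with $d=k$.

The subgraphs of $\mathcal S_N$ cannot shatter $2N+2$ points, since each of $N+1$ consecutive pairs can be labeled so as to force a jump. So $\mathcal S_N$ meets the entropy condition with $d=N$ (ibid., Theorem 2.6.7).

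For directions $(0,g)$ in (a), apply (T2) with $d=N+k$ and (T1) with $t=C(N+y)$, and sum the probabilities over $N$. When $N+y>n$ the bound is trivial. For directions $(b,0)$, fix $b$ in a $1/4$-net of the unit sphere with at most $9^k$ points. The envelope $C|b^\top X|$ has bounded second moment and is at most $Ck^{1/2}$. Then (T1) with $t=Cy$ gives the bound $C(\varepsilon+k^{1/2}\varepsilon^2)\le C\varepsilon$ on the net, and linearity extends it to the sphere.

Part (b) follows from (T1) and (T2) with $d=k$. Part (c) follows from (T1) and (T3) with $r=\varepsilon^{1/4}$.

For (d), fix $b$ in the net and $\delta=2^j\varepsilon$, $j\ge0$. The integrand is nonnegative, is at most $Ck$, and has mean at most $C\delta$ by Condition 2. Bernstein's inequality with $t=C(y+j)$ bounds its average by $C\delta+Ckt/n\le C\delta$. A union bound and the usual net bound for quadratic forms give (d).

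For (e), Hoeffding's inequality on the net shows that the quantities under the two square roots change by at most $Ck\varepsilon$. ∎

### 6.3 Localization

For a candidate $\theta$ with $|\beta-\beta^*|\le k^{-1/2}$, let $h_\theta$ be $H-H^*$ clipped to $[-B-1,B+1]$. Put
$$v_\theta=(\beta-\beta^*,h_\theta),\qquad \Delta_\theta=\min(|z_\theta-z_{\theta^*}|^2,1).$$
Since $H^*+h_\theta$ is nondecreasing, $h_\theta\in\mathcal H$. Let $\bar\theta=(\beta,\bar H)$, where $\bar H$ is $H$ clipped to $[-B_1,B_1]$.

**Lemma 6.** *(i) At every observation, $c\Delta_\theta\le(\nabla\ell_{\theta^*}-\nabla\ell_\theta)^\top v_\theta(O)$ and $|v_\theta(O)|^2\le C\Delta_\theta$.*

*(ii) On $\Omega$, if $\mathbb P_n\Delta_\theta\le C\varepsilon$, then $\|v_\theta\|^2\le C'\varepsilon$, $\bar\theta\in\Theta$, and $z_\theta=z_{\bar\theta}$ outside $E_{C'\varepsilon}$.*

**Proof.** (i) Let $u=z_\theta-z_{\theta^*}$. The coordinates of $v_\theta(O)$ are $\phi(u_i)$, where $\phi$ clips to an interval that contains $[-1,1]$ and lies in $[-B_1,B_1]$. This gives the second inequality. For finite $u$, (6) shows that the inner product equals
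$$\int_0^1\big[m_1u_1\phi(u_1)+m_2u_2\phi(u_2)+m_{12}(u_1-u_2)\{\phi(u_1)-\phi(u_2)\}\big]\,dt,$$
with the coefficients evaluated at $z_{\theta^*}+tu$. Every term is nonnegative, and $m_i\ge c$ for $t\le\min(1,c/|u|)$. The first inequality follows. It extends to infinite $u$ by continuity.

(ii) The bound on $\|v_\theta\|$ follows from (i), Lemma 5(b) and (7). So the set where $|H-H^*|>1/(4B)$ has Lebesgue measure at most $C'\varepsilon<1/B$. For $(l,r)$ satisfying (4), both $[l,l+1/B]$ and $[r-1/B,r]$ contain a point outside this set. Hence $\bar H(r)-\bar H(l)\ge1/(2B)$. By monotonicity, $\{|H|>B_1\}$ consists of an initial and a final interval, of total length at most $C'\varepsilon$. ∎

**Lemma 7.** *On $\Omega$ the NPMLE exists, and every version satisfies $|\hat\beta-\beta^*|\le\frac12k^{-1/2}$ and $\mathbb P_n|\nabla\ell_{\hat\theta}-\nabla\ell_{\theta^*}|^2\le\varepsilon$.*

**Proof.** Let $\theta$ maximize the likelihood subject to $|\beta-\beta^*|\le k^{-1/2}$. It exists by compactness, since only finitely many values of $H$ matter.

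For $0\le t\le1$, the function $H-th_\theta$ is a nondecreasing function of both $H$ and $H^*$, so it is nondecreasing. Hence $\mathbb P_n\dot\ell_\theta[v_\theta]\ge0$. By (8), $P\dot\ell_{\theta^*}[v_\theta]\le0$. Lemma 6(i) now gives
$$c\,\mathbb P_n\Delta_\theta\le(\mathbb P_n-P)\dot\ell_{\theta^*}[v_\theta].\tag{9}$$
The function $h_\theta$ is a mixture of elements of $\mathcal S_1$ with bounded total weight. So the right side is at most $C\varepsilon$ by Lemma 5(a), and Lemma 6(ii) applies.

In particular $|\beta-\beta^*|^2\le C\varepsilon\le1/(4k)$ for every constrained maximizer. The profile log likelihood is concave in $\beta$, so the constrained maximizers are exactly the global ones. Inserting $\|v_\theta\|^2\le C\varepsilon$ into (9) and using Lemma 5(a) and (c) gives the better bound $\mathbb P_n\Delta_\theta\le C\varepsilon^{9/8}$.

It remains to bound the scores. Put $a_i=e^{z_i}$ at $z=z_\theta$. Then
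$$-\partial_1\ell=\frac{a_1}{1-e^{a_1-a_2}},\qquad \partial_2\ell=\frac{a_2}{e^{a_2-a_1}-1}.$$
Since $z_2-z_1\ge1/(2B)$, we have $|\partial_1\ell|\le a_1+C$ and, for finite $a_2$, $(1+a_2)\partial_2\ell\le C$.

At an observation unaffected by clipping, $\nabla\ell$ is Lipschitz. At any other observation, $\Delta_\theta=1$. Therefore
$$|\nabla\ell_\theta-\nabla\ell_{\theta^*}|^2\le C\Delta_\theta+C|\partial_1\ell_\theta|\,g(L),\qquad g=e^HI(B_1<H<\infty).$$
Both $(0,g)$ and $(0,-g)$ are feasible, so
$$\mathbb P_n|\partial_1\ell_\theta|g(L)=\mathbb P_n\partial_2\ell_\theta\,g(R)\le C\,\mathbb P_n\Delta_\theta.$$
Thus $\mathbb P_n|\nabla\ell_\theta-\nabla\ell_{\theta^*}|^2\le C\varepsilon^{9/8}\le\varepsilon$. ∎

### 6.4 Stability of the target

**Lemma 8.** *Let $\theta_1=(\beta_1,H_1)\in\Theta$, with $H_1$ a step function. Suppose that $P\dot\ell_{\theta_1}[v]\le C\varepsilon_N$ for all $N\le\bar N$ and all $v\in\mathcal V_N$ feasible at $\theta_1$. Then $|\beta_1-\beta^*|\le C'\rho$, where $\rho=\varepsilon+r_n(s)$.*

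**Proof.** *Step 1: extend the log likelihood.* For each censoring type, we replace $\ell$ by a $C^3$, strongly concave function on $\mathbb R$ or $\mathbb R^2$ that has the same gradient on the compact set of Section 6.1.

To construct it, take finitely many closed balls, with centers $w_i$ and radii $r_i$, whose intersection contains the compact set and lies in the domain of $\ell$. Take a smooth $\chi$, compactly supported in the domain and equal to one near that intersection. For large $A$, the function
$$\chi(z)\ell(z)-A\sum_i(|z-w_i|^2-r_i^2)_+^4$$
has the required properties. Call the three extensions $\ell^{(1)},\ell^{(2)},\ell^{(3)}$. In this proof, scores refer to them. The scores at $\theta_1$ and $\theta^*$ are unchanged.

*Step 2: the auxiliary baseline.* With $a=\beta_1^\top X$, define
$$\begin{aligned}\Psi_H(t,h)=E\Big[&f_1(t\mid X)\,\ell^{(1)\prime}(h+a)+f_3(t\mid X)\,\ell^{(3)\prime}(h+a)\\&+\int f_2(t,r\mid X)\,\partial_1\ell^{(2)}\{h+a,H(r)+a\}\,dr\\&+\int f_2(r,t\mid X)\,\partial_2\ell^{(2)}\{H(r)+a,h+a\}\,dr\Big].\end{aligned}$$
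Then $P\dot\ell_{(\beta_1,H)}[(0,g)]=\int g(t)\Psi_H\{t,H(t)\}\,dt$.

Write $\Psi=\Psi_{H_1}$. By Condition 2, $\partial_h\Psi\le-c$ and $|\Psi(t,0)|\le C$. Let $H_2$ maximize $\int_0^1\int_0^{H(t)}\Psi(t,h)\,dh\,dt$ over bounded nondecreasing $H$. Clipping $H$ at a large constant does not decrease this criterion, so Helly's theorem gives a maximizer with $|H_2|\le C$. It satisfies
$$\int(H-H_2)(t)\,\Psi\{t,H_2(t)\}\,dt\le0\quad\text{for all bounded nondecreasing }H.\tag{10}$$

Put $u=H_1-H_2$ and $H_\lambda^\circ=H_2+\lambda u$ for $0\le\lambda\le1$. Then
$$\Psi\{t,H_2(t)\}-\Psi\{t,H_1(t)\}=w(t)u(t),\qquad w(t)=-\int_0^1\partial_h\Psi\{t,H^\circ_\lambda(t)\}\,d\lambda\ge c.$$
Each $H^\circ_\lambda$ is bounded and monotone. Bounds on $\|\cdot\|_{(s)}$ are preserved, up to constants, by products, Lipschitz maps and averages. Condition 4 therefore gives $\|w\|_{(s)}+\|1/w\|_{(s)}\le C$.

*Step 3: compare the two isotonic fits.* We claim that
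$$\Big|\int gwu\Big|\le C\varepsilon_N\qquad(g\in\mathcal S_N,\ N\le\bar N).\tag{11}$$
Between jumps of $H_1$, the function $u$ is nonincreasing and right-continuous. So $[0,1)$ splits into finitely many consecutive half-open intervals, on which $u>0$ and $u\le0$ alternately. Let $\tau$ be a boundary between two of them.

- If $u$ becomes positive at $\tau$, then $H_1$ jumps at $\tau$.
- If $u$ becomes nonpositive at $\tau$, then $H_2(t)<H_1(t)\le H_1(\tau)\le H_2(\tau)$ for $t$ just below $\tau$. So $\tau$ is a point of increase of $H_2$.

By moving its jumps slightly, we may assume that $g$ is continuous at these boundaries. Define $\tilde g$ on each interval as the maximum of $g$ over that interval if $u>0$ there, and as the minimum otherwise. Then $\tilde gu\ge gu$. The successive values of $\tilde g$ are values of $g$ at increasing times, so $\tilde g\in\mathcal S_N$.

At each boundary, $g(\tau)$ lies between the adjacent minimum and maximum. So $\tilde g$ jumps upward only at jumps of $H_1$, and downward only at points of increase of $H_2$. The hypothesis then applies to $(0,-\tilde g)$, and (10) and (F) apply to $\tilde g$. Hence
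$$\int gwu\le\int\tilde gwu=\int\tilde g\,\Psi\{t,H_2(t)\}\,dt-P\dot\ell_{\theta_1}[(0,\tilde g)]\le C\varepsilon_N.$$
Replacing $g$ by $-g$ completes the proof of (11).

Now divide $[0,1)$ into $N$ equal cells. On each cell let $g$ be the sign of $u$ at the left end. Then $|u|-gu$ is at most twice the oscillation of $u$ on the cell, and these oscillations have bounded sum. So
$$\int w|u|\le C(\varepsilon_N+1/N)\qquad(N\le\bar N).\tag{12}$$

*Step 4: general integrands.* We claim that
$$\Big|\int Ku\Big|\le C\rho\,\|K\|_{(s)}.\tag{13}$$
The argument is a dyadic summation of the kind used by Young (1936). Put $g=K/w$, and scale so that $\|g\|_{(s)}\le1$.

For every $N$ there is a function in $\mathcal S_N$ within $N^{-s}$ of $g$ almost everywhere. For $s=0$, take zero. For $s>0$, pass to the right-continuous version of $g$, and start a new step whenever $g$ has moved by more than $N^{-s}$. The variation bound permits at most $N$ such moves.

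Let $N_j=2^j\lceil y\rceil$, and let $J\ge0$ be the first index with $N_J\ge n^{1/3}$. Let $g_j\in\mathcal S_{N_j}$ be the approximations just described. Apply (11) to $g_0$ and to the differences $g_j-g_{j-1}$, which have at most $2N_j\le\bar N$ jumps. Apply (12) to the remainder $g-g_J$. Since $1/N_J\le(N_J/n)^{1/2}$, we obtain
$$\Big|\int gwu\Big|\le C\varepsilon+Cn^{-1/2}\sum_{j=1}^JN_j^{1/2-s}.$$
If $J\ge1$, then $N_J<2n^{1/3}$. The second term is thus at most $Cr_n(s)$ for $s\le1/2$, and at most $Cn^{-1/2}$ for $s>1/2$. This proves (13).

*Step 5: return to the coupled problem.* Let $\theta_2=(\beta_1,H_2)$. For each $t$,
$$\Psi_{H_1}\{t,H_2(t)\}-\Psi_{H_2}\{t,H_2(t)\}=\int K_t(r)u(r)\,dr.$$
Here $K_t(r)$ is the average over $X$ and $\lambda\in[0,1]$ of
$$f_2(t,r\mid X)\,\partial_{12}\ell^{(2)}\{H_2(t)+a,H^\circ_\lambda(r)+a\}+f_2(r,t\mid X)\,\partial_{12}\ell^{(2)}\{H^\circ_\lambda(r)+a,H_2(t)+a\}.$$
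So $\|K_t\|_{(s)}\le C$, and by (13) the difference is at most $C\rho$ in absolute value, uniformly in $t$. With (10), this gives
$$P\dot\ell_{\theta_2}[(0,H^*-H_2)]\le C\rho\|H^*-H_2\|_2.$$

Similarly, for $|b|\le1$, differentiating along $H^\circ_\lambda$ gives
$$P(\dot\ell_{\theta_1}-\dot\ell_{\theta_2})[(b,0)]=\int K^bu.$$
The kernel $K^b$ is an average of terms of the form $b^\top X$ times a subdensity times a second derivative of an extension. So $\|K^b\|_{(s)}\le CE|b^\top X|\le C$. Both $(b,0)$ and $(-b,0)$ are feasible at $\theta_1$, and therefore $|P\dot\ell_{\theta_2}[(b,0)]|\le C\rho$.

Finally, strong concavity, (7) and (8) give
$$c\|\theta_2-\theta^*\|^2\le P(\dot\ell_{\theta^*}-\dot\ell_{\theta_2})[\theta_2-\theta^*]\le P\dot\ell_{\theta_2}[\theta^*-\theta_2]\le C\rho\|\theta_2-\theta^*\|.$$
Since $|\beta_1-\beta^*|\le\|\theta_2-\theta^*\|$, the lemma follows. ∎

### 6.5 Proof of Theorems 2 and 3

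**Lemma 9.** *On $\Omega$, let $\theta$ be a candidate with $|\beta-\beta^*|\le k^{-1/2}$, $\mathbb P_n|\nabla\ell_\theta-\nabla\ell_{\theta^*}|^2\le4\varepsilon$, and $\Gamma_N(\theta)\le C\varepsilon_N$ for $N\le\bar N$. Then $|\beta-\beta^*|\le C'\rho$.*

**Proof.** Lemma 6(i) implies $\Delta_\theta\le C|\nabla\ell_\theta-\nabla\ell_{\theta^*}|^2$, so Lemma 6(ii) applies. It gives
$$|\nabla\ell_\theta-\nabla\ell_{\bar\theta}|\le(|\nabla\ell_\theta-\nabla\ell_{\theta^*}|+C)\,I(E_{C\varepsilon}).$$
By the Cauchy–Schwarz inequality and Lemma 5(d), $|\mathbb P_n(\dot\ell_\theta-\dot\ell_{\bar\theta})[v]|\le C\varepsilon$ for $v\in\mathcal V_N$.

A direction feasible at $\bar\theta$ is also feasible at $\theta$. For such a direction, Lemma 5(a) gives $P\dot\ell_{\bar\theta}[v]\le\Gamma_N(\theta)+C\varepsilon_N$. Now apply Lemma 8 to $\bar\theta$. ∎

**Proof of Theorem 2.** Take $y=\kappa+x$. On $\Omega$, the NPMLE satisfies the hypotheses of Lemma 9, by Lemma 7 and because $\Gamma_N(\hat\theta)=0$. A union bound over at most $e^\kappa$ models completes the proof. ∎

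**Proof of Theorem 3.** Put $\sigma=\sigma(P,\theta^*)$. Then $c\le\sigma\le C$, where the lower bound holds because $|\nabla\ell_{\theta^*}|\ge c$. On $\Omega$, Lemmas 5(e) and 7 give
$$|\sigma(\mathbb P_n,\hat\theta)-\sigma|\le C(k\varepsilon)^{1/2}.$$

For fixed vectors $d_i\in\mathbb R^2$, the Rademacher average of $\{d_i^\top v(O_i):v\in\mathcal V_N\}$ is at most $C(n^{-1}\sum_i|d_i|^2)^{1/2}\varepsilon_N$. This follows from (T2) for the step function part and from a second moment for the linear part. Hence, on $\Omega$,
$$\mathcal R_N(\theta^*)\le C\varepsilon_N,\qquad|\mathcal R_N(\hat\theta)-\mathcal R_N(\theta^*)|\le C\varepsilon^{1/2}\varepsilon_N.$$
For small $k\varepsilon$ we conclude that
$$3\mathcal R_N(\theta^*)+\tfrac32\sigma\varepsilon_N\le q_N\le C\varepsilon_N.\tag{14}$$

By (3), (14) and Lemma 7, every candidate accepted by (2) and (3) satisfies the hypotheses of Lemma 9. This proves the diameter bound on $\Omega$.

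For coverage, apply (T1) with $t=N+y$. Outside an event of probability $2e^{-y}/(e-1)$, for all $N\le\bar N$,
$$\sup_{v\in\mathcal V_N}(\mathbb P_n-P)\dot\ell_{\theta^*}[v]\le3\mathcal R_N(\theta^*)+2^{1/2}\sigma\varepsilon_N+Ck^{1/2}\varepsilon_N^2.\tag{15}$$
Here $k\varepsilon_N^2\le k(5y+4n^{1/3})/n$, which is small because $k^3\le k^2y\le cn$. By (14), the right side of (15) is at most $q_N$ on $\Omega$.

Almost surely, $H^*$ is continuous at all observed finite endpoints. So there is a nondecreasing step function $\tilde H$ that agrees with $H^*$ at these endpoints and jumps only at points of increase of $H^*$. If $v$ is feasible at $(\beta^*,\tilde H)$, then $P\dot\ell_{\theta^*}[v]\le0$ by (8) and (F). Therefore (15) implies (2) for $(\beta^*,\tilde H)$, and Lemma 7 implies (3).

The total failure probability is at most $\{1/2+2/(e-1)\}e^{-y}\le2e^{-y}=\alpha e^{-\kappa}$. ∎

### 6.6 Proof of Lemma 1

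For a bounded function $a(X)$, let $\ell_{a,H}$ denote the log likelihood with $a(X)$ in place of the linear predictor. Part (i) below is a lattice comparison in the manner of Topkis (1978).

**Lemma 10.** *Assume Conditions 1 and 2. Suppose $H^\circ$ maximizes $P\ell_{a^\circ,H}$ over bounded nondecreasing $H$, $|H^\circ|\le B$, and $H^\circ$ satisfies (4).*

*(i) If $|a-a^\circ|\le\delta$, then clipping a bounded nondecreasing $H$ to $[H^\circ-\delta,H^\circ+\delta]$ does not decrease $P\ell_{a,H}$.*

*(ii) Let $a^\circ=0$, and define $S$ by $b^\top S=P\dot\ell_{(0,H^\circ)}[(b,0)]$ in model $M$. If $k^{1/2}|S|\le c$, then Condition 3 holds for $M$ with $2B$ in place of $B$, and $S^\top\beta^M\ge c|S|^2$.*

**Proof.** (i) We may assume $P\ell_{a,H}>-\infty$. Let $z$, $z'$ and $z^\circ$ be the arguments of $\ell$ for $(a,H)$, $(a,H^\circ+\delta)$ and $(a^\circ,H^\circ)$. Then
$$\ell(z)-\ell(z\wedge z')\le\ell(z\vee z')-\ell(z')\le\nabla\ell(z')^\top(z-z')_+\le\nabla\ell(z^\circ)^\top(z-z')_+.$$
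The first inequality uses $m_{12}\ge0$, and the second uses concavity. The third holds because $z'$ is $z^\circ$ plus a nonnegative common shift, and by (6) both partial derivatives decrease under such a shift.

The mean of the right side is the directional derivative at $H^\circ$ toward the nondecreasing function $\max(H^\circ,H-\delta)$, so it is nonpositive. Clipping from below is symmetric.

(ii) The profile $V(\beta)=\sup_HP\ell_{(\beta,H)}$ is finite and concave. Let $|\beta|\le1/(4B^2k^{1/2})$. By (i), the supremum may be restricted to $|H-H^\circ|\le1/(4B)$. It is attained there by Helly's theorem, and all such $H$ satisfy the bounds of Condition 3 with $2B$. Taylor's formula, (7) and the optimality of $H^\circ$ give
$$S^\top\beta-C|\beta|^2\le V(\beta)-V(0)\le S^\top\beta-c|\beta|^2.$$
If $k^{1/2}|S|$ is small, the right side is negative on the boundary of the ball. So $V$ attains its global maximum inside the ball. Comparing with $\beta=S/(2C)$ gives $S^\top\beta^M\ge V(\beta^M)-V(0)\ge|S|^2/(4C)$. ∎

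To prove Lemma 1, note that $H_0$ maximizes $P\ell_{\beta_0^\top X,H}$ by the information inequality. Apply (i) with $a=0$ and $\delta=ck^{-1/2}$. The fit without covariates then has a maximizer $H^\circ$ within $\delta$ of $H_0$, which satisfies the required bounds with $2B$. The true score has mean zero and $\nabla\ell$ is locally Lipschitz, so $|S|\le C\delta$ in every model. Now apply (ii) with $2B$ in place of $B$. ∎

### 6.7 Proof of Theorem 4

In both parts there is one inspection time $U$, uniform on $[0,1]$, and $X\in\{-1,1\}^p$. The joint density of $\{U,X,I(T\le U)\}$ relative to the uniform law is bounded above and below by numerical constants. This gives Conditions 1 and 2.

By Jensen's inequality, a symmetric covariate independent of everything else has target coefficient zero and does not affect the rest of the target. We call it a noise covariate.

#### 6.7.1 The family for part (a)

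Let $K=\lceil\log n\rceil$, and let $N$ be the smallest even integer exceeding $A(nK)^{1/3}$, where $A$ is a large constant. Divide $[0,1]$ into $N$ equal cells with centers $t_j$. On cell $j$ use the coordinate $x=2N(t-t_j)\in[-1,1]$. Define the odd functions
$$\gamma(x)=\operatorname{sign}(x)(2|x|-1)_+,\qquad\omega(x)=\operatorname{sign}(x)\{\min(|x|,1-|x|)\}_+.$$
Put $c_j=3/8+t_j/4$ and $\varphi(q)=G'\{G^{-1}(q)\}/\{q(1-q)\}$. For $\eta\in[-K,K]^N$, define on cell $j$
$$F_\eta(t)=c_j+\frac{\gamma(x)-\eta_j\omega(x)}{8N},\qquad\mu(t)=c_0N^{-s}(-1)^{j+1}\frac{\omega(2x)}{\varphi(c_j)}.$$
The constant $c_0$ is chosen so that $|\mu|\le1/2$.

Both functions are continuous. For large $n$ we have $F_\eta\in[1/3,2/3]$, and both have bounded Hölder norm of order $s$, since $KN^{s-1}\to0$.

Given $U=t$, let $X_1$ and $X_2$ be independent, with $E(X_1\mid U=t)=\mu(t)$ and $P(X_2=1\mid U=t)=\pi_\eta(t)$, where
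$$\pi_\eta(t)G(t+1)+\{1-\pi_\eta(t)\}G(t-3)=F_\eta(t).$$
Since $G(t-3)<1/4$ and $G(t+1)>3/4$, the function $\pi_\eta$ is bounded away from $0$ and $1$. The remaining covariates are noise. Generate $T$ from $X$ by the Cox model in the theorem. Then Condition 4 holds, and
$$P(T\le U\mid U,X_1)=F_\eta(U).$$

#### 6.7.2 The target

The fit without covariates satisfies $G(H^\circ)=\bar F_\eta$, where $\bar F_\eta$ is the $L_2$ projection of $F_\eta$ onto the nondecreasing functions. This is the usual equivalence of isotonic least squares and Bernoulli likelihood (Robertson, Wright and Dykstra, 1988, Section 1.5). In model $\{1\}$, the score in Lemma 10(ii) is
$$S(\eta)=\int\mu\,(F_\eta-\bar F_\eta)\,\varphi(\bar F_\eta).$$

First suppose that all $|\eta_j|\le1$. If $\eta_j\le0$, then $F_\eta$ is nondecreasing on cell $j$. If $\eta_j>0$, there is $x_j\in(1/2,1)$ such that the odd function $F_\eta-c_j$ is positive on $(-x_j,0)$, negative on $(0,x_j)$, and increasing outside $[-x_j,x_j]$. Replacing $F_\eta$ by $c_j$ on each such $[-x_j,x_j]$ therefore gives $\bar F_\eta$.

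On the support of $\mu$ in cell $j$, it follows that $F_\eta-\bar F_\eta=-(\eta_j)_+x/(8N)$. Hence
$$S(\eta)=c_*N^{-2-s}\sum_j(-1)^j(\eta_j)_+$$
for a constant $c_*>0$.

For general $\eta$, clip its entries to $[-1,1]$. This changes $F_\eta$ in $L_1$ by at most $CN^{-2}\sum_j\eta_j^2$. Isotonic projection preserves order and integrals, so it is an $L_1$ contraction. Thus
$$\Big|N^{1+s}S(\eta)-\frac{c_*}{N}\sum_j(-1)^j(\eta_j)_+\Big|\le\frac CN\sum_j\eta_j^2.\tag{16}$$

In particular $S(\eta)\to0$ uniformly. Lemma 10(ii), applied with $k=1$, gives Condition 3 for model $\{1\}$. It also shows that $\beta^{\{1\}}$ has the sign of $S(\eta)$, with $|\beta^{\{1\}}|\ge c|S(\eta)|$, whenever $S(\eta)\ne0$.

Models containing $X_2$ are correct. Every other model differs from $\{1\}$, or from the fit without covariates, only by noise covariates. So all the constructed laws lie in $\mathcal Q_s$ for a numerical $B_0$ and large $n$.

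#### 6.7.3 Two priors

Because of the remainder in (16), we need priors that match many moments and also have small second moments. Consider the Jackson kernel
$$J(w)=\Big(\frac{\sin Kw}{\sin w}\Big)^4=\Big\{\sum_{|m|<K}(K-|m|)e^{2imw}\Big\}^2=\sum_{|m|\le2K-2}J_me^{2imw}.$$
Its coefficients satisfy $J_m\ge0$, $\sum_mJ_m=K^4$ and $J_0\asymp K^3$.

Let $W$ have density $J(w)\{1\mp\cos(6Kw)\}/(\pi J_0)$ on $[-\pi/2,\pi/2]$. Let $\nu_\pm$ be the law of $a_0K\sin W$, where $a_0\in(0,1)$ is a small constant. These laws are symmetric and have three properties.

First, their moments agree up to order $2K$. Odd moments vanish. For even $l\le2K$, the trigonometric polynomial $J(w)\sin^lw$ has only even frequencies, all below $6K$.

Second, the coefficient of $e^{2imw}$ in $|\sin w|$ is $-2/\{\pi(4m^2-1)\}$. Hence
$$\int\eta_+\,d(\nu_+-\nu_-)=\frac{a_0K}{J_0}\sum_m\frac{2J_m}{\pi\{4(3K+m)^2-1\}}\ge ca_0.$$

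Third, $J(w)\sin^2w\le(\sin Kw/\sin w)^2$, whose integral is $\pi K$. So $\int\eta^2\,d\nu_\pm\le Ca_0^2$.

Under the prior $\Pi_+$, draw the $\eta_j$ independently, from $\nu_+$ for even $j$ and from $\nu_-$ for odd $j$. Under $\Pi_-$, exchange the two laws. Fix $a_0$ so small that the remainder of order $a_0^2$ in (16) is dominated by the main term of order $a_0$. Since $K^4/N\to0$, Chebyshev's inequality gives
$$\Pi_\pm\big(\pm\beta^{\{1\}}\ge cN^{-1-s}\big)\to1.\tag{17}$$

#### 6.7.4 Conclude the proof of part (a)

Only the law of $X_2$ given $U$ depends on $\eta$. Condition on the inspection times. With probability tending to one, each cell contains $n_j\le2n/N$ of them. The cells are conditionally independent under both mixtures.

In cell $j$, the likelihood ratio relative to $\eta_j=0$ is $\prod_i(1+\eta_j\xi_i)$. Under $\eta_j=0$, the $\xi_i$ are independent and centered, with $|\xi_i|\le C/N$. Products of distinct subsets of the $\xi_i$ are orthogonal, and the prior moments agree up to order $2K$. The squared $L_2$ distance between the two mixed likelihood ratios is therefore at most
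$$4\sum_{r>2K}\binom{n_j}{r}\Big(\frac{CK^2}{N^2}\Big)^r\le4\sum_{r>2K}\Big(\frac{C'Kn}{N^3}\Big)^r\le Ce^{-2K}\le Cn^{-2},$$
provided that $A$ is large.

The total variation distance between the two mixtures is thus at most $CN/n+o(1)=o(1)$. By (17), an estimator with error below $cN^{-1-s}$ identifies the prior through its sign. Its worst-case probability of a larger error is therefore at least $1/2-o(1)$. Since $N\asymp(n\log n)^{1/3}$, part (a) follows.

#### 6.7.5 Proof of part (b)

Let $X$ be uniform on the cube and independent of $U$. Put $a^2=c'\kappa/(nk)$, with $c'$ small. For $M_0\in\mathcal M\cup\{\emptyset\}$, let $P_{M_0}$ be the Cox law with log baseline $t-1$, coefficient $a$ on $M_0$, and coefficient zero elsewhere.

The linear predictor is at most $ka\le(c'/k)^{1/2}$, so Lemma 1 gives Condition 3. The subdensities are bounded and monotone, so Condition 4 holds for every $s$. The Kullback–Leibler divergence of $P_{M_0}^n$ from $P_\emptyset^n$ is at most $Cnka^2=Cc'\kappa$.

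Under $P_{M_0}$, every entry of $\beta^{M_0}$ equals $a$. Under $P_{M_1}$, its entries on $M_0\setminus M_1$ vanish, because those covariates are noise. The two targets thus differ by at least $a$ times the square root of the size of $M_0\setminus M_1$.

Suppose that $\kappa$ exceeds a suitable numerical constant, and put $k'=\lceil k/8\rceil$. Then $k'\le p/4$. There are at least $\exp\{ck'\log(p/k')\}\ge e^{c\kappa}$ sets of size $k'$ whose pairwise symmetric differences have more than $k'/2$ elements (Massart, 2007, Lemma 4.10). Their families of targets are separated by $c(\kappa/n)^{1/2}$ in the loss of part (b). Fano's inequality gives the claim when $c'$ is small.

If $\kappa$ is bounded, the two-point testing bound for $P_{\{1\}}$ and $P_\emptyset$ gives the claim. ∎
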